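# Time Adaptive Sketches That Match Every Pre-Emphasis at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time adaptive sketch estimates the count of an item at any past time, with less error for recent times. The Ada-Sketch theorem of Shrivastava, König and Bilenko bounds this error in terms of one pre-emphasis function $f$, fixed in advance. For the same streams (positive updates, in time order), we give a deterministic sketch that satisfies their bound for **every monotone $f$ simultaneously**, at all times. It stores $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ entries.

More generally, we determine the memory needed for any error profile that relaxes as time passes. Our bounds are tight up to constants for deterministic or polynomially reliable sketches, when the universe is large and words have length logarithmic in its size. We also prove that linear sketches of real-valued counts, which include Ada-CMS and Hokusai, need $\Theta(\epsilon^{-1}\log(1/\epsilon))$ counters for the simultaneous guarantee at success probability $2/3$. No linear design can therefore match our size. Finally, we extend the guarantee, with two-sided error, to late updates and, given a bound on the time horizon, to range queries on in-order streams.

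## 1. INTRODUCTION AND MOTIVATION

Systems that monitor clicks, searches or packets often need to know how many times an item occurred at some earlier time. Memory is limited and recent counts usually matter most, so it is natural to let accuracy fade with age.

Hokusai [14] does this by shrinking old Count-Min sketches. The Adaptive Count-Min Sketch (Ada-CMS) [18] uses one sketch and multiplies each update by an increasing function $f$ of its time. Every choice of $f$ is a compromise. With polynomial $f$, the error factor for the newest counts grows without limit as the stream continues. With exponential $f$, the factor for older counts grows exponentially with their age. We ask how much memory is needed to give every query the bound of the $f$ that suits it best.

**Our Contributions:** Let $a$ be the age of the queried time slot, and let $R$ be the Euclidean norm of the per-slot volumes. The bound of [18] is $\epsilon\beta_f^tR$, and its infimum over $f$ is $\epsilon\sqrt a\,R$.

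1. **All functions at once.** We obtain error $\epsilon\sqrt{\min\{a,\lceil1/\epsilon\rceil\}}\,R$ deterministically with $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ entries, however long the stream runs. For a single $f$, we sharpen the bound of [18] using $3/\epsilon+1$ entries (Corollary 1).
2. **The cost of every profile.** One explicit quantity determines the memory needed for any error profile that relaxes over time (Theorems 1 and 2). The precise sense of optimality is given in Section 4.4.
3. **Range queries and late updates.** For a known horizon $T_{\max}$, every time range can be given the tolerance $\epsilon\sqrt a\,R$ of its oldest slot with $O(\epsilon^{-1}\sqrt{\log T_{\max}}+\log T_{\max})$ entries. This is optimal, in the same sense, when $\log_2T_{\max}\le\epsilon^{-2}$. For point queries, two-sided error $\epsilon\sqrt a\,R$ needs only $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ entries even if updates arrive late (Theorems 3 and 4).
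4. **A separation from linear sketches.** Over real-valued counts and at least $1/\epsilon$ items, every linear sketch with error $\epsilon\sqrt a\,R$ needs $\Omega(\epsilon^{-1}\log(1/\epsilon))$ counters. This holds however it reweights, folds or discards counters over time, and it is tight at success probability $2/3$ (Theorem 5).

## 2. REVIEW

### 2.1 Notation

The items are $1,\dots,N$ and the time slots are $0,\dots,T$, where $T$ is the current slot. An update $(i,t,v)$ adds $v>0$ to the count $c_i^t$. As in [18], updates arrive in order, meaning $t=T$, unless we say otherwise. For the updates received so far, let

$$C^t=\sum_i c_i^t,\qquad \mathcal M_2^T=\sum_{t=0}^T(C^t)^2,\qquad R=\sqrt{\mathcal M_2^T}.$$

Note that $R$ never decreases. The *age* of slot $t$ is $a=T-t+1$. We assume $0<\epsilon\le1/2$ and write $H_k=\sum_{j\le k}1/j$. An *entry* is a constant number of words, such as an item, a slot and a count.

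### 2.2 Misra–Gries Tables

A Misra–Gries table [16] holds positive counters for some keys. An update adds its weight to the counter of its key, creating the counter if necessary. A *reduction* subtracts the smallest counter value $\eta$ from all $s$ counters and deletes those that reach zero.

Let $\Delta$ be the sum of $\eta$ over all reductions, and let $D$ be the sum of $s\eta$. Regard a missing counter as zero. Whenever the reductions are performed, induction gives

$$\text{counter}\le\text{true count}\le\text{counter}+\Delta,\qquad D+\sum\text{counters}=\text{total weight}.\tag{1}$$

The upper estimate, counter plus $\Delta$, is that of SpaceSaving [15].

### 2.3 Existing Method: Ada-CMS

Fix a positive nondecreasing $f$. Theorem 1 of [18] states that $\lceil e/\epsilon\rceil\times\log(1/\delta)$ counters give, for each query with probability $1-\delta$,

$$c_i^t\le\widehat{c_i^t}\le c_i^t+\epsilon\beta_f^tR,\qquad \beta_f^t=\frac{\sqrt{\sum_{t'=0}^Tf(t')^2}}{f(t)}.\tag{2}$$

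That paper also states a deterministic version for one fixed $f$, with underestimates. For a range $[t_1,t_2]$ it uses $\log T$ sketches, and its error bound is at least $2\epsilon\beta_f^{t_1}R\log T$. Weighting by arrival time is also known as forward decay [7].

Monotonicity gives $\beta_f^t\ge\sqrt a$. A function that equals $1$ from slot $t$ onward and is tiny before it comes arbitrarily close to this value. Meeting the error bound in (2) for all $f$ therefore means

$$|\widehat{c_i^t}-c_i^t|\le\epsilon\sqrt a\,R.\tag{3}$$

### 2.4 Shortcomings of a Fixed Pre-Emphasis

Let $F(T)=\sum_{t\le T}f(t)^2$, and suppose the newest slot always has $\beta_f^T\le\gamma$. Then $F(T-1)\le(1-\gamma^{-2})F(T)$ for all $T$, and so

$$(\beta_f^t)^2\ge F(T)/F(t)\ge e^{(a-1)/\gamma^2}.$$

Suppose now that (2), with accuracy parameter $\epsilon/\gamma$, is to imply (3) at all times for ages up to $A=\lfloor\epsilon^{-2}\rfloor$. This requires $e^{(A-1)/\gamma^2}\le\gamma^2A$, and hence $\gamma=\Omega(\sqrt{A/\log A})$. The width must be $\Omega(\epsilon^{-2}/\sqrt{\log(1/\epsilon)})$, nearly the square of the size we achieve.

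### 2.5 Other Related Work

Sliding-window and interval summaries [1, 12, 2] measure error against the mass of a window. Persistent sketches [20] answer historical queries, and the sketches of [8] allow a decay function to be chosen at query time.

The closest guarantee to (3) is that of back-in-time sketches [17]. Their error is $\epsilon$ times the mass since slot $t$, which implies (3) by Cauchy–Schwarz. Their size, however, is at least $1/\epsilon$ times a factor logarithmic in the stream length. Count Sketch [3] gives the age-independent error $\sqrt\epsilon\,R$ with $O(\epsilon^{-1}\log(1/\delta))$ counters, but it is randomized and two-sided.

We know of no earlier method that achieves (3) in less space than the baseline below.

## 3. A BASELINE FROM COUNT-MIN SKETCHES

The baseline uses dyadic time blocks, as in [1, 14]. A *level-$j$ block* is an interval of slots $B=[n2^j,(n+1)2^j)$. Its length is $|B|=2^j$, and $m_B$ denotes its mass so far. At each level, the block containing $T$ and its predecessor are called *live*.

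For an age $a$, let $j=\lceil\log_2a\rceil$. The two live blocks of level $j$ cover the last $a$ slots, and each has $|B|<2a$.

For every live block of level at most $\lceil2\log_2(1/\epsilon)\rceil$, keep one Count-Min row [6] of width $\lceil5/\epsilon\rceil$, keyed by pairs $(i,t)$. A query of age $a\le\epsilon^{-2}$ has expected overestimate at most $\epsilon m_B/5\le\epsilon\sqrt{2a}\,R/5$. By Markov's inequality, (3) holds with probability at least $2/3$. Older queries may return zero, because $c_i^t\le R\le\epsilon\sqrt a\,R$.

This uses $O(\epsilon^{-1}\log(1/\epsilon))$ counters. It prepares every level for its worst case, although the levels cannot all be in their worst case together. Section 4 exploits this fact, and Section 6 shows that linear sketches cannot.

## 4. OUR PROPOSAL: THE THRESHOLD ARCHIVE

### 4.1 Profiles and the Algorithm

An *error profile* is a family of numbers $\phi_T(t)>0$, for $0\le t\le T$, that is nondecreasing in $T$ for each $t$. It asks for error at most $\phi_T(t)R$. Like $f$ in Ada-CMS, the profile is part of the program. Define its *capacity* at time $T$ by

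$$K(\phi_T)=\max\Big\{\sum_t n_t:\ n_t\in\mathbb Z_{\ge0},\ \sum_t\big(n_t\phi_T(t)\big)^2\le1\Big\}.\tag{4}$$

The algorithm combines a Misra–Gries table with pruning by a rising threshold, in the spirit of Lossy Counting [13]. It tracks $R$ exactly by storing $C^T$ and $\sum_{t<T}(C^t)^2$.

> **Algorithm 1: Threshold Archive**
>
> **Update $(i,T,v)$.** Add $v$ to item $i$ in the table of the current slot. If the table has more than $\lfloor1/\phi_T(T)\rfloor$ counters, perform a reduction.
>
> **End of slot $T$.** Move each table item $i$ to the archive as $(i,T,u)$, where $u=\text{counter}+\Delta$. Reset the table and $\Delta$. Delete every archive entry $(i,t,u)$ with $u\le\phi_T(t)R$.
>
> **Query $(i,t)$.** If the pair is stored, return $u$ (for the current table, $\text{counter}+\Delta$). Otherwise return $\phi_T(t)R$.

### 4.2 Analysis

**THEOREM 1.** *For every error profile and every in-order stream of positive updates, Algorithm 1 satisfies*

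$$c_i^t\le\widehat{c_i^t}\le c_i^t+\phi_T(t)R$$

*for all $(i,t)$ at all times. After slot $T$ ends, the archive has at most $K(\phi_T)$ entries. During slot $T$, the table has at most $\lfloor1/\phi_T(T)\rfloor+1\le K(\phi_T)+1$ entries.*

**Intuition Behind the Proof:** A slot that keeps $n$ entries must have volume at least $n$ times its threshold. It therefore uses up a share of $\mathcal M_2^T$ that is quadratic in $n$.

**PROOF.** Fix a slot $t$ and let $s=\lfloor1/\phi_t(t)\rfloor$. Every reduction in this slot involves $s+1$ counters, so $D=(s+1)\Delta$. By (1),

$$\Delta\le C^t/(s+1)\le\phi_t(t)C^t\le\phi_T(t)R.$$

A stored pair has $c_i^t\le u\le c_i^t+\Delta$, as required.

A pair that is not stored was either missing from its table or deleted from the archive. In the first case $c_i^t\le\Delta$. In the second case $c_i^t\le u$, and $u$ was at most an earlier threshold. Thresholds never decrease, so in both cases $0\le c_i^t\le\phi_T(t)R$. The answer $\phi_T(t)R$ is therefore valid.

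At most $s$ entries of slot $t$ enter the archive. By (1), their values sum to at most $\sum\text{counters}+s\Delta\le C^t$. If $n_t$ of them survive the end of slot $T$, then $n_t\phi_T(t)R\le C^t$. Squaring and summing over $t$ shows that $(n_t)$ is feasible in (4). If $R=0$, the archive is empty.

Finally, $n_T=\lfloor1/\phi_T(T)\rfloor$, with all other $n_t$ zero, is feasible in (4). □

### 4.3 Comparison with Ada-CMS and Design Choices

**COROLLARY 1.** *Let $k=\lceil1/\epsilon\rceil$. On in-order streams of positive updates, each of the following holds deterministically for all queries at all times.*

*(a) With at most $(2+\sqrt{H_k})/\epsilon+1$ entries,*

$$c_i^t\le\widehat{c_i^t}\le c_i^t+\epsilon\sqrt{\min\{a,k\}}\,R.$$

*In particular, (2) holds for every positive nondecreasing $f$ simultaneously.*

*(b) For a given positive nondecreasing $f$, with at most $3/\epsilon+1$ entries, (2) holds with $\beta_f^t$ replaced by*

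$$\tilde\beta_f^t=\min\Bigg\{\sqrt k,\ \frac{\sqrt{\sum_{t'=\max(0,T-k+1)}^Tf(t')^2}}{f(t)}\Bigg\}\le\beta_f^t.$$

**PROOF.** Both profiles are nondecreasing in $T$. Both have $\phi_T(T)\ge\epsilon$, so the table has at most $1/\epsilon+1$ entries.

Let $(n_t)$ be feasible in (4). On the slots with $\phi_T(t)=\epsilon\sqrt k$, integrality gives

$$\sum n_t\le\sum n_t^2\le1/(\epsilon^2k)\le1/\epsilon.$$

All other slots have age at most $k$; in (b) this follows from the monotonicity of $f$. On these slots, Cauchy–Schwarz gives $\sum n_t\le(\sum\phi_T(t)^{-2})^{1/2}$. This is at most $\sqrt{H_k}/\epsilon$ in (a) and at most $1/\epsilon$ in (b). Now apply Theorem 1. □

**Remarks:** For $f(t)=t+1$, every slot has $\beta_f^t\ge\sqrt{(T+1)/3}$. For $f(t)=\rho^t$, we have $\beta_f^t\ge\rho^{a-1}$. Part (a) replaces both factors by $\sqrt{\min\{a,k\}}$.

The proof in [18] passes through the bound $\epsilon\sum_{t'}f(t')C^{t'}/f(t)$, which can be smaller than (2). We can retain this bound too for one chosen $f$. Use a table of $\lfloor1/\epsilon\rfloor$ counters and the smaller of the two thresholds. The new threshold is nondecreasing over time and at least $\epsilon C^t$, so the error analysis is unchanged. Since the values stored for slot $t$ sum to at most $C^t$, at most $1/\epsilon$ archive entries exceed it.

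### 4.4 Optimality

In the bit lower bounds, the summary may be built offline and may use free random coins. Each query may fail with probability $\delta\in[0,1/3]$, and we read $1/0$ as $\infty$.

**LEMMA 1.** *Let $N\ge2n^2$. Suppose an input is determined by $n$ distinct items $x_1,\dots,x_n$. Suppose that, for each position $r$ and item $i$, an accurate answer to one fixed query tells whether $x_r=i$, given that $i$ is used at no other position. Then the summary needs $\Omega(n\log\min\{1/\delta,N\})$ bits.*

**PROOF.** Let $g=\min\{\lfloor N/n\rfloor,1+\lfloor1/(3\delta)\rfloor\}\ge2$. Draw the $x_r$ independently and uniformly from $n$ disjoint groups of $g$ items. Asking $g-1$ queries recovers $x_r$ with error probability at most $1/3$.

By Fano's inequality, the summary, given the coins, carries at least

$$\log_2g-h_2(1/3)-\tfrac13\log_2(g-1)\ge0.08\log_2g$$

bits of information about each $x_r$, where $h_2$ is the binary entropy. By independence, its total information is at least the sum of these amounts. Finally, $\log g=\Omega(\log\min\{1/\delta,N\})$. □

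**THEOREM 2.** *Let $K=K(\phi_T)\ge16$ and $N\ge K^2$. A summary that answers each point query at time $T$ within $\pm\phi_T(t)R$, with probability $1-\delta$, needs $\Omega(K\log\min\{1/\delta,N\})$ bits. This holds even for integer counts of at most $K$.*

**PROOF.** Take an optimal solution of (4), and charge its $j$-th unit in slot $t$ the cost $(2j-1)\phi_T(t)^2$. The $K$ costs sum to at most $1$. Keep the cheapest $n=\lfloor K/16\rfloor$ units. They form an initial segment in each slot, so their numbers $n_t$ satisfy $\sum_t(n_t\phi_T(t))^2\le1/16$.

Let $Z=1/\min_t\phi_T(t)$, which is less than $K+1$. Let $v_t=\lceil3\phi_T(t)Z\rceil\le4\phi_T(t)Z$. For each kept unit in slot $t$, give one item the count $v_t$ in that slot. Then

$$R^2=\sum_t(n_tv_t)^2\le Z^2.$$

Thus every count is at most $K$, and the permitted error in slot $t$ is at most $v_t/3$. An accurate answer distinguishes $0$ from $v_t$, so Lemma 1 applies. □

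**Remarks on Theorem 2:** If times and integer counts are polynomial in $N$, an entry occupies $O(\log N)$ bits. Theorems 1 and 2 then give the same peak memory, up to a constant, for deterministic sketches and whenever $\delta\le N^{-\Omega(1)}$. At constant $\delta$, the lower bound is $\Omega(K)$ bits.

Both parts of Corollary 1 are optimal in this sense for small $\epsilon$ and $T\ge1/\epsilon$.

- For (a), even the weaker requirement (3) has capacity $\Omega(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$. Let $A=\lfloor\epsilon^{-1/2}\rfloor$, and put $\lfloor1/(\epsilon a\sqrt{H_A})\rfloor$ units at each age $a\le A$. This is feasible in (4), and the total is at least $\sqrt{H_A}/\epsilon-A$.
- For (b), put one unit in each of $\lfloor1/(\epsilon^2k)\rfloor=\Omega(1/\epsilon)$ slots.

## 5. RANGE QUERIES AND LATE UPDATES

Algorithm 1 discards counts that are small in their own slot. Such counts can matter when they are summed over a range, or when more weight for the slot arrives later. To handle these cases, we return to the live blocks of levels $0,\dots,L-1$ and let them share memory.

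Let $w=37/\epsilon$, and define

$$V=\sum_{B\text{ live}}\frac{m_B^2}{|B|},\qquad b_B=\frac w{\sqrt L}+w\sqrt L\,\frac{m_B^2}{|B|V},\qquad\lambda_B=\frac{\sqrt{|B|V}}w.$$

If $V=0$, all tables are empty and no maintenance is needed. There are at most $2L$ live blocks, so $\sum_Bb_B\le3w\sqrt L$.

Resizable frequency tables appear in [10], and dynamic sharing of space between scales is used for quantiles in [11]. Attaching time records to counters follows [12], and merging adjacent records follows [9]. The quadratic quota $b_B$ is what lets us resize with only a constant-factor loss in error.

> **Algorithm 2: Shared-Quota Sketch**
>
> Each live block has a Misra–Gries table. Keys are pairs $(i,t)$ in *point mode* and items $i$ in *range mode*.
>
> **Update $(i,t,v)$.** Add the update to every live block containing $t$. In range mode, also append a *run*, with first slot $t$ and weight $v$, to a list attached to the counter of $i$. The list is deleted when its counter is.
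>
> **After each update or clock tick.** Discard blocks that are no longer live and recompute $V$. Reduce each table until it has at most $b_B$ counters. In range mode, merge two adjacent runs of an item as long as some such pair has total weight at most $\lambda_B$. A merged run keeps the earlier first slot.
>
> **Query whose oldest slot has age $a$.** Use the two live blocks of level $\lceil\log_2a\rceil$. In point mode, return the counter of $(i,t)$. In range mode, return the total weight of the runs of $i$ whose first slot lies in $[t_1,t_2]$.

### 5.1 Analysis

**LEMMA 2.** *At all times, $V\le25R^2$, and every live block has $\Delta_B\le8\sqrt{|B|}\,R/w$. This holds even if updates carry arbitrary slots $t\le T$.*

**PROOF.** Let $\mu_j$ be the mass at ages at most $2^j$. Let $x_l$ be the Euclidean norm of the volumes at ages in $(2^{l-1},2^l]$, so that $\sum_{l\ge0}x_l^2=R^2$. By Cauchy–Schwarz,

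$$2^{-j/2}\mu_j\le\sum_{l\le j}2^{-(j-l)/2}x_l.$$

Young's convolution inequality now gives $\sum_j2^{-j}\mu_j^2\le(2+\sqrt2)^2R^2$. The live blocks of level $j$ have total mass at most $\mu_{j+1}$. Hence

$$V\le\sum_j2^{-j}\mu_{j+1}^2\le2(2+\sqrt2)^2R^2\le25R^2.$$

For the second claim, fix the present value of $R$. The bound $V\le25R^2$ also held at every earlier moment.

Consider a past reduction of $B$ that subtracted $\eta$ from $s$ counters. It raised the removed mass from $D$ to $D+s\eta$. By (1), this is at most the mass of $B$ at that moment. So for every $y\in[D,D+s\eta]$,

$$s>b_B\ge b(y):=\frac w{\sqrt L}+\frac{w\sqrt L\,y^2}{25|B|R^2}.$$

It follows that $\eta\le\int_D^{D+s\eta}dy/b(y)$. The intervals of different reductions do not overlap, and therefore

$$\Delta_B\le\int_0^\infty\frac{dy}{b(y)}=\frac{5\pi}2\cdot\frac{\sqrt{|B|}\,R}w\le\frac{8\sqrt{|B|}\,R}w.\qquad\square$$

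**THEOREM 3.** *For positive updates, the following hold deterministically.*

*(a) Even if updates arrive arbitrarily late, $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ entries suffice for (3), for all point queries at all times.*

*(b) Suppose updates arrive in order and $T\le T_{\max}$, where $T_{\max}\ge2$ is known. Then $O(\epsilon^{-1}\sqrt{\log T_{\max}}+\log T_{\max})$ entries suffice to estimate every range count $\sum_{t=t_1}^{t_2}c_i^t$ within*

$$\pm\,\epsilon\sqrt{T-t_1+1}\,R.\tag{5}$$

**PROOF.** A live block has been live since its first slot, so it has received every update to its slots. The tables and the per-block totals take $O(w\sqrt L+L)$ entries.

(a) Use point mode with $L=1+\lceil2\log_2(1/\epsilon)\rceil$, and return zero for ages above $\epsilon^{-2}$. For the other ages, (1) and Lemma 2 bound the error by $8\sqrt{2a}\,R/w\le\epsilon\sqrt a\,R$.

(b) Use range mode with $L=1+\lceil\log_2(T_{\max}+1)\rceil$. After maintenance, any two adjacent runs together weigh more than $\lambda_B$. So block $B$ holds at most $b_B+2m_B/\lambda_B$ runs. The AM–GM inequality gives $2m_B/\lambda_B\le b_B$, which proves the space bound.

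Within one block there are three sources of error.

- Updates of $i$ up to the last deletion of its counter belong to no run. By (1), they weigh at most $\Delta_B$.
- At most one run starts before $t_1$ and contains an update in the range.
- At most one run starts in the range and contains an update after $t_2$.

The runs in the last two cases were formed by merging, so each weighs at most $5\sqrt{|B|}\,R/w$. The first two errors are underestimates and the third is an overestimate. The block therefore errs by at most $13\sqrt{|B|}\,R/w$. With $a=T-t_1+1$, the two blocks together err by at most $26\sqrt{2a}\,R/w\le\epsilon\sqrt a\,R$. □

Compared with the range bound of [18], this removes the factor $\log T$ from the error and holds for all $f$ at once. Unlike point queries, ranges force the memory to grow with the horizon.

**THEOREM 4.** *Let $9\le\log_2T\le\epsilon^{-2}$ and $N\ge\epsilon^{-4}$. A summary that achieves (5) for each range query at time $T$, with probability $1-\delta\ge2/3$, needs $\Omega(\epsilon^{-1}\sqrt{\log T}\cdot\log\min\{1/\delta,N\})$ bits.*

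**PROOF.** Let $p=\lfloor(\log_2T)/9\rfloor$ and $n=\lfloor1/(3\epsilon\sqrt p)\rfloor\ge1$. For $0\le j<p$, let band $j$ consist of the ages in $[4^j,2\cdot4^j)$. Choose $n$ items for this band, and give each the count $2^{p-j}$ in every slot of the band.

Then $R=n\sqrt p\,2^p$. A chosen item has total count $2^{p+j}$ over its band. The error permitted for that range is at most $(\sqrt2/3)2^{p+j}$, which is less than half of this count.

Apply Lemma 1 to the $np$ choices, noting that $\sqrt p/(6\epsilon)\le np\le1/(9\epsilon^2)$. □

## 6. LIMITS OF LINEAR SKETCHES

A *linear sketch with $m$ counters* is a random sequence of real matrices $A_0,A_1,\dots$, independent of the data, each with at most $m$ rows. Its state after slot $T$ is $A_Tc$, where $c$ lists all counts so far. Answers may be arbitrary measurable functions of the state and the coins.

The sketch cannot reread the past, so its state after an empty slot is determined by its previous state and its coins. Padding vectors with zeros, this says

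$$\ker A_T\subseteq\ker A_{T+1}.\tag{6}$$

The definition covers Ada-CMS, its Count Sketch variant, Hokusai, the baseline of Section 3, and combinations of these.

**THEOREM 5.** *Let $\epsilon$ be sufficiently small and $N\ge1/\epsilon$. Suppose a linear sketch satisfies (3) with probability at least $2/3$, for each stream of nonnegative real counts, each $T\le1/\epsilon$ and each point query. Then $m=\Omega(\epsilon^{-1}\log(1/\epsilon))$.*

Section 3 gives the matching upper bound.

**Intuition Behind the Proof:** We want to show that each scale of ages occupies $\Omega(1/\epsilon)$ dimensions. The difficulty is that recent data might share dimensions with older data. We therefore examine the sketch somewhat later, when the formerly recent data sits at a random position in the older window. There it can be exchanged with decoys of the same magnitude, which limits how much it can interfere. By (6), what the sketch knows at the later time it already knew earlier.

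### 6.1 Leverage

Let $P$ be a set of item–slot pairs in slots at most $T$, where each $q\in P$ has an amplitude $\sigma_q>0$. Let $M$ consist of the columns of $A_T$ indexed by $P$, each multiplied by its amplitude. The *leverage* $\tau_T(q\mid P)$ is the $q$-th diagonal entry of the orthogonal projector onto the row space of $M$. Equivalently,

$$1-\tau_T(q\mid P)=\max\{z_q^2:\ Mz=0,\ \|z\|_2\le1\}.$$

We use two properties.

- **(L1)** If $q\in P\subseteq P'$ and $T\le U$, then $\tau_U(q\mid P')\le\tau_T(q\mid P)$. This follows from the formula above and (6).
- **(L2)** The sum $\sum_{q\in P}\tau_T(q\mid P)$ equals the rank of $M$. It is at most $m$ and does not decrease when $P$ grows.

Let $G$ and $F$ be disjoint. By (L1), adding $F$ can only lower each leverage in $G$. By (L2), the total loss is at most the leverage of $F$. So for every $S\subseteq G$,

$$\sum_{q\in S}\tau_U(q\mid G)\le\sum_{q\in S\cup F}\tau_U(q\mid G\cup F).\tag{7}$$

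The next lemma uses the standard Hellinger-distance method from statistics [19].

**LEMMA 3.** *Fix $T$, $P$ and $q\in P$. Suppose that, on every input supported on $P$ with $0\le c_p\le\sigma_p$, the sketch estimates $c_q$ within $\sigma_q/80$ with probability at least $2/3$. Then $\mathbb E\,\tau_T(q\mid P)\ge1/8$.*

**PROOF.** Let $\psi(x)=\sqrt2\sin(\pi x)$ on $[0,1]$, and let $\psi$ be zero elsewhere. Set $c_p=\sigma_pX_p$, where the $X_p$ are independent with density $\psi^2$. Since $\|\psi'\|_2=\pi$, we have $\|\psi(\cdot-s)-\psi\|_2\le\pi|s|$. Therefore

$$\int\psi(x)\psi(x-s)\,dx\ge1-\pi^2s^2/2.$$

For a unit vector $z$, multiplying over coordinates shows that $X$ and $X+z/16$ have Hellinger affinity $\rho\ge1-(\pi/16)^2/2$. Their total variation distance is at most $\sqrt{1-\rho^2}\le\pi/16<1/5$.

Fix coins for which $\tau_T(q\mid P)\le3/4$. There is then a unit vector $z\in\ker M$ with $z_q\ge1/2$. Let $E\subseteq[0,1]^P$ be the set of values of $X$ on which the estimate is accurate. A shift by $z/16$ leaves the state unchanged and moves $X_q$ by at least $1/32>2/80$. So $E$ and $E+z/16$ are disjoint, and

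$$\Pr[X\in E]\le\Pr[X\in E+z/16]+\tfrac15\le1-\Pr[X\in E]+\tfrac15.$$

For such coins, the success probability is at most $3/5$. The overall success probability is at least $2/3$, so $\Pr[\tau_T(q\mid P)>3/4]\ge1/6$. □

### 6.2 Proof of Theorem 5

**Construction.** Let $W_j=1024^j$, and let $\kappa=W_L$ be the largest such power that is at most $1/(640\epsilon)$. Then $\kappa=\Theta(1/\epsilon)$ and $L=\Theta(\log(1/\epsilon))$.

In each slot $t$, take disjoint sets of pairs $Q_{j,h}^t$ for $1\le h\le j\le L$. The set $Q_{j,h}^t$ has $\kappa8^{j-h}/W_j$ elements, each of amplitude $16^h$. The sets with $h<j$ are the decoys. This requires at most $\kappa\le N$ items per slot. Assign the items by a uniformly random permutation, independently for each slot and independently of the sketch. Expectations below are over these permutations and the coins.

Let $Q_j^t=\bigcup_hQ_{j,h}^t$. For $\kappa\le T<3\kappa$, define

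$$S_j(T)=\bigcup_{T-W_j<t\le T}Q_j^t,\qquad P_T=\bigcup_jS_j(T),\qquad\Lambda_j(T)=\mathbb E\sum_{q\in S_j(T)}\tau_T(q\mid P_T).$$

By (L2),

$$\sum_{j=1}^L\Lambda_j(T)\le m.\tag{8}$$

**Step 1: a scale has large leverage when finer scales are absent.** Fix $j$ and a time $U\in[2\kappa,3\kappa)$. Note that $U\le1/\epsilon$. Let

$$G=\bigcup_{J\ge j}\ \bigcup_{U-2W_J<t\le U}Q_J^t.$$

For $0\le u<2W_j$, let $y_h(u)$ be the expectation of $\tau_U(q\mid G)$ for an element $q$ of $Q_{j,h}^{U-u}$. By symmetry, it does not matter which position in this set $q$ occupies. Put

$$y(u)=\kappa\sum_{h\le j}8^{j-h}y_h(u).$$

The amplitudes in $Q_J^t$ sum to at most $2\kappa16^J/W_J$. By the triangle inequality, every input supported on $G$ and bounded by the amplitudes has

$$R\le\sum_{J\ge j}\sqrt{2W_J}\cdot\frac{2\kappa16^J}{W_J}\le4\sqrt2\,\kappa\,2^{-j}.$$

At ages up to $2W_j$, the error permitted by (3) is therefore at most $8\epsilon\kappa16^j\le16^j/80$. Lemma 3, applied for each fixed choice of the permutations, gives $y_j(u)\ge1/8$. Hence

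$$y(u)\ge\kappa/8.\tag{9}$$

**Step 2: restoring the finer scales.** Take a lag $0\le\ell<W_j$. Let $T=U-\ell$ and $F=\bigcup_{d=1}^{j-1}S_{j-d}(T)$. Then $F$ is disjoint from $G$, we have $S_j(T)\subseteq G$, and $P_T\subseteq G\cup F$.

Apply (7) with $S=S_j(T)$ and take expectations. The left side becomes $W_j^{-1}\sum_{u=\ell}^{\ell+W_j-1}y(u)$. On the right side, (L1) bounds the contribution of $S_{j-d}(T)$ by $\Lambda_{j-d}(T)$, for every $d\ge0$.

For $d\ge1$ there is a second bound. It uses an exchange argument of the kind used for leverage scores in [4]. Take fixed positions $q$ in $Q_{j-d,h}^{U-u}\subseteq F$ and $q'$ in $Q_{j,h}^{U-u}\subseteq G$. By (L1),

$$\tau_U(q\mid G\cup F)\le\tau_U\big(q\mid(G\setminus\{q'\})\cup\{q\}\big).$$

The two positions have the same slot and the same amplitude. Swapping their items preserves the distribution of the permutation, so the right side has expectation $y_h(u)$. Summing over $S_{j-d}(T)$ and combining the bounds gives

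$$\frac1{W_j}\sum_{u=\ell}^{\ell+W_j-1}y(u)\le\Lambda_j(U-\ell)+\sum_{d=1}^{j-1}\min\Bigg\{\Lambda_{j-d}(U-\ell),\ \frac{8^{-d}}{W_{j-d}}\sum_{u=\ell}^{\ell+W_{j-d}-1}y(u)\Bigg\}.\tag{10}$$

**Step 3: averaging over the lag.** The function $y$ does not depend on $\ell$. The average of the left side of (10) over $0\le\ell<W_j$ is

$$Y=\frac1{W_j}\sum_{u=0}^{2W_j-2}\omega(u)y(u),\qquad\omega(u)=\frac{\min\{u+1,\ 2W_j-1-u\}}{W_j}.$$

By (9), $Y\ge\kappa/8$.

In the $d$-th minimum, use the first term when $\ell<2^{-d}W_j$ and the second term otherwise. Note that $2^{-d}W_j$ is an integer. In the second terms, each $u$ occurs for at most $W_{j-d}$ lags. Each such $u$ satisfies $2^{-d}W_j\le u\le W_j+W_{j-d}-2$, and so $\omega(u)\ge2^{-d}$. These terms therefore contribute at most $8^{-d}2^dY=4^{-d}Y$ to the average.

Since $\sum_{d\ge1}4^{-d}=1/3$, we obtain

$$\frac\kappa{12}\le\frac23Y\le\frac1{W_j}\sum_{d=0}^{j-1}\ \sum_{0\le\ell<2^{-d}W_j}\Lambda_{j-d}(U-\ell).\tag{11}$$

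**Step 4: summing over scales.** Let $\bar\Lambda_j=\kappa^{-1}\sum_{T=\kappa}^{3\kappa-1}\Lambda_j(T)$. By (8), $\sum_j\bar\Lambda_j\le2m$. Averaging (11) over the $\kappa$ values of $U$ gives

$$\frac\kappa{12}\le\sum_{d=0}^{j-1}2^{-d}\bar\Lambda_{j-d}.$$

Summing over $j=1,\dots,L$ gives $L\kappa/12\le2\sum_j\bar\Lambda_j\le4m$. Hence $m\ge L\kappa/48=\Omega(\epsilon^{-1}\log(1/\epsilon))$. □

## 7. CONCLUSIONS

For positive updates, the pre-emphasis function need not be chosen in advance. One deterministic summary with $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ entries meets the Ada-Sketch bound for all monotone functions. Its error depends on age alone, as in backward decay [5], and its size is optimal in the sense of Section 4.4. Linear sketches of real-valued counts need a further factor of $\sqrt{\log(1/\epsilon)}$ in the number of counters.

Our summaries store keys and do not support deletions. We have not optimized the constants or evaluated the algorithms experimentally.

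## 8. REFERENCES

[1] A. Arasu and G. S. Manku. Approximate counts and quantiles over sliding windows. In *PODS*, 2004.

[2] R. Ben Basat, R. Friedman, and R. Shahout. Stream frequency over interval queries. arXiv:1804.10740, 2018.

[3] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[5] E. Cohen and M. Strauss. Maintaining time-decaying stream aggregates. In *PODS*, 2003.

[6] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[7] G. Cormode, V. Shkapenyuk, D. Srivastava, and B. Xu. Forward decay: a practical time decay model for streaming systems. In *ICDE*, 2009.

[8] G. Cormode, S. Tirthapura, and B. Xu. Time-decaying sketches for robust aggregation of sensor data. *SIAM Journal on Computing*, 39(4):1309–1339, 2009.

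[9] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6), 2002.

[10] N. Eslami, I. O. Bercea, R. Pagh, and N. Dayan. Sublime: sublinear error & space for unbounded skewed streams. In *SIGMOD*, 2026. arXiv:2603.14190.

[11] E. Gribelyuk, P. Sawettamalya, H. Wu, and H. Yu. Near-optimal relative error streaming quantile estimation via elastic compactors. In *SODA*, 2025.

[12] L. K. Lee and H. F. Ting. A simpler and more efficient deterministic scheme for finding frequent items over sliding windows. In *PODS*, 2006.

[13] G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *VLDB*, 2002.

[14] S. Matusevych, A. Smola, and A. Ahmed. Hokusai: sketching streams in real time. In *UAI*, 2012.

[15] A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-k elements in data streams. In *ICDT*, 2005.

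[16] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2):143–152, 1982.

[17] B. Shi, Z. Zhao, Y. Peng, F. Li, and J. M. Phillips. At-the-time and back-in-time persistent sketches. In *SIGMOD*, 2021.

[18] A. Shrivastava, A. C. König, and M. Bilenko. Time adaptive sketches (Ada-Sketches) for summarizing data streams. In *SIGMOD*, 2016.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] Z. Wei, G. Luo, K. Yi, X. Du, and J.-R. Wen. Persistent data sketching. In *SIGMOD*, 2015.
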